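# Risk measures as differences of convex functionals: The least approximation and the price of VaR

Claude

*Autonomous unpublished manuscript*

**Abstract** VaR is a difference of two convex (DC) functionals on finite probability spaces, and a limit of CVaR difference quotients on general ones. We study which DC representations and approximations are possible on an atomless space. If some DC functional lies between two distortion risk measures on all bounded losses, then there is a least one, obtained from a double obstacle problem on the unit interval. The competitors are arbitrary continuous convex functionals, compared through their suprema over rearrangements. As consequences, we characterize the DC distortion risk measures, describe all of their decompositions, and prove that the CVaR quotient is the least DC functional between two VaRs. For general law invariant monetary risk measures and losses in $[0,1]$, the worst cost of a DC approximation with tolerances $h$ in probability and $\varepsilon$ in value has order $1/(h\varepsilon)$. Finally, take any DC functional between two VaRs whose tail levels are below $1/2$ and differ by a small $h$. If its components are law invariant and continuous on $L^2$, the DC algorithm needs order $1/h$ iterations in a standard Gaussian market. On the standard probability space, law invariance may be replaced by boundedness on bounded sets, for a suitable copy of that market.

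**Key words** VaR Optimization, DC Decomposition, Distortion Risk Measure, Double Obstacle Problem, Iteration Complexity.

**A.M.S. Classification** 90C26, 91G70, 26B25, 46N10.

**J.E.L. Classification** C02, C61, G11, G22.

## 1 Introduction

Many risk measures used in finance and insurance are not convex. VaR is the main example, and trimmed tail averages and probability weighted expectations are others. A standard way to optimize such a functional is to write it as $A-B$, with $A$ and $B$ convex, and to linearize $B$ repeatedly (Pham Dinh and Le Thi, 1997). The decomposition matters, because the convex subproblems become worse models as the curvature of $B$ grows.

On a finite probability space VaR is a difference of two multiples of CVaR (Wozabal *et al.*, 2010, Wozabal, 2012). Nouiehed *et al.* (2019) extended the DC property to DC losses with finitely many scenarios, and recent algorithms keep the finite setting (Thormann *et al.*, 2024, Nguyen, 2026). Balbás *et al.* (2017) pointed out that the property fails on general spaces. They replaced VaR with a difference quotient of CVaRs, and recovered VaR minimizers under hypotheses that include uniform convergence of the quotients. However, both terms of a quotient with step $h$ have size $1/h$.

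Three questions remain. Which risk measures are DC on a general probability space? Could a different approximation of VaR avoid the factor $1/h$, or converge uniformly? Could it give a faster algorithm?

We answer them on atomless spaces. The main result is Theorem 3. The search for a DC functional between two distortion risk measures, among all continuous convex $A$ and $B$, reduces exactly to a problem about two concave functions on $[0,1]$. That problem has a least solution whenever it has a solution. Theorem 4 then characterizes the DC distortion risk measures and lists all of their decompositions. Theorem 5 shows that the quotient of Balbás *et al.* (2017) is optimal, with its exact coefficients. Theorem 6 treats arbitrary monetary risk measures, and Theorem 9 is a lower bound for the DC algorithm.

The closest earlier results are one-sided. CVaR is the smallest law invariant convex majorant of VaR (Föllmer and Schied, 2016), and concave envelopes play the same role for other distortions (Cai *et al.*, 2025, Pesenti *et al.*, 2025). Lemma 1 is a version of that principle. We combine it with the iteration that Bismut (1977) used for Dynkin games, whose one-dimensional geometry is described by Peskir (2012). Mixtures of CVaRs go back to Kusuoka (2001). Minimal decompositions of piecewise linear functions in finite dimension, including order statistics, are studied by Brandenburg *et al.* (2025). The tools behind Theorem 6, inf-convolution and martingale tests, are known in Banach space theory (Cepedello Boiso, 1998, Kalton *et al.*, 2008).

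Section 2 fixes the notation. Section 3 contains the structural results, and Section 4 their algorithmic consequences. Section 5 gives two applications, and Section 6 concludes.

## 2 Preliminaries and notations

The probability space $(\Omega,\mathcal F,\mathbb P)$ is atomless. Random variables represent losses, so a change of sign gives the convention of Balbás *et al.* (2017). We write $y\sim z$ for equality in law, $osc$ for the (essential) supremum minus the (essential) infimum, and
$$\mathbb B:=\{y\in L^\infty;\ 0\le y\le 1\}.$$
The symbol $Y$ stands for either $L^\infty$ or $\mathbb B$. A functional is *DC* if it is a difference of two real-valued, continuous and convex functionals. Continuity refers to the $L^\infty$ norm unless another space is named. A *monetary risk measure* is a non-decreasing $\rho:L^\infty\to\mathbb R$ with $\rho(y+c)=\rho(y)+c$ for every constant $c$.

For $0<\mu<1$ put
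$$VaR_{1-\mu}(y):=\inf\{s;\ \mathbb P(y>s)\le\mu\},\qquad CVaR_{1-\mu}(y):=\frac1\mu\int_0^\mu VaR_{1-t}(y)\,dt .$$
For $0<\mu<\mu+h<1$, the difference quotient
$$R_{\mu,h}:=\frac{\mu+h}{h}\,CVaR_{1-\mu-h}-\frac{\mu}{h}\,CVaR_{1-\mu}\tag{1}$$
is one of the functionals $F$ satisfying
$$VaR_{1-\mu-h}\le F\le VaR_{1-\mu}.\tag{2}$$

A *distortion* is a function $g:[0,1]\to\mathbb R$ of bounded variation with $g(0)=0$. We do not require monotonicity. Put $g^\circ(t):=g(t)-tg(1)$ and
$$\rho_g(y):=g(1)\,\mathbb E(y)+\int_{\mathbb R}g^\circ(\mathbb P(y>s))\,ds,\qquad y\in L^\infty .\tag{3}$$
This is the signed Choquet integral. It is linear in $g$, law invariant, positively homogeneous and Lipschitz on $L^\infty$. It is convex if $g$ is concave (Wang *et al.*, 2020). If $y$ takes the values $c_1\ge\dots\ge c_k$ with probabilities $t_i-t_{i-1}$, where $t_0=0$, then
$$\rho_g(y)=\sum_i c_i\,(g(t_i)-g(t_{i-1})).\tag{4}$$
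If $g$ is absolutely continuous, then $\rho_g(y)=\int_0^1VaR_{1-t}(y)g'(t)\,dt$. The distortion of $VaR_{1-\mu}$ is $1_{(\mu,1]}$.

Let $\mathcal C$ be the set of concave real functions on $[0,1]$ that vanish at $0$ and $1$. They are non-negative, bounded and continuous on $(0,1)$, but they may jump at the endpoints. For $0<t<1$ put
$$k(t,u):=\min\Big\{\frac tu,\frac{1-t}{1-u}\Big\}\ \ (0<u<1),\qquad k(t,0):=1-t,\qquad k(t,1):=t,$$
and set $k(0,u)=k(1,u)=0$. By the classical Green representation, the formula
$$a(t)=\int_{[0,1]}k(t,u)\,m(du)\tag{5}$$
is a bijection between $\mathcal C$ and the finite non-negative measures on $[0,1]$. Here $m(du)=-u(1-u)a''(du)$ on $(0,1)$, $m\{0\}=a(0+)$ and $m\{1\}=a(1-)$. The convex functionals $D_u:=\rho_{k(\cdot,u)}$ are
$$D_u=\frac{CVaR_{1-u}-\mathbb E}{1-u}\ \ (0<u<1),\qquad D_0=\operatorname{ess\,sup}-\mathbb E,\qquad D_1=\mathbb E-\operatorname{ess\,inf},$$
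and they satisfy $0\le D_u(y)\le osc(y)$.

If $f$ is a distortion with $f(1)=0$, then $\widehat f\in\mathcal C$ denotes its least concave majorant. For a functional $B$ on $Y$ put
$$B^\sharp(y):=\sup\{B(z);\ z\sim y\}\in(-\infty,\infty].$$
Thus $B^\sharp=B$ if $B$ is law invariant. Given a grid $\pi=\{0=t_0<\dots<t_k=1\}$ and $y\in Y$, let $c_i$ be the average of $t\mapsto VaR_{1-t}(y)$ over $(t_{i-1},t_i)$. We denote by $y^\pi$ any random variable equal to $c_i$ on $E_i$, where $(E_i)$ is a partition with $\mathbb P(E_i)=t_i-t_{i-1}$. Notice that $y^\pi\in Y$ and $\mathbb E(y^\pi)=\mathbb E(y)$.

**Lemma 1** *Let $y\in Y$.*

*a) If $B$ is convex and continuous on $Y$, then $B^\sharp(y^\pi)\le B^\sharp(y)$ for every grid $\pi$.*

*b) If $f$ is a distortion with $f(1)=0$, then $\rho_{\widehat f}(y)\le\sup_\pi\rho_f(y^\pi)$.*

**Proof.** *a)* Every variable with the law of $y^\pi$ is a version of $y^\pi$, so it is enough to bound $B(y^\pi)$. Take a uniform variable $U$ independent of the partition $(E_i)$. For $j=1,\dots,n$, define $z_j$ on $E_i$ as $VaR_{1-t}(y)$ evaluated at
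$$t=t_{i-1}+(t_i-t_{i-1})\{U+j/n\},$$
where the braces denote the fractional part. Then $z_j\sim y$. On $E_i$, the average of the $z_j$ is a Riemann sum of a monotone function with integral $c_i$. Hence it lies within $osc(y)/n$ of $y^\pi$ in $L^\infty$. Convexity and continuity give $B(y^\pi)\le B^\sharp(y)$.

*b)* By (4), $\rho_f(y^\pi)=\rho_{f_\pi}(y)$, where $f_\pi$ is the linear interpolant of $f$ on $\pi$. Each value $\widehat f(t)$ is a supremum of chords of $f$. Hence there are increasing finite sets $T_n\supset\{0,1\}$ such that the least concave majorants $f_n$ of $f|_{T_n}$ increase to $\widehat f$ at every rational point. By concavity they do so everywhere. Each $f_n$ is non-negative and equals $f_{\pi_n}$ for some grid $\pi_n\subset T_n$. Monotone convergence in (3) completes the proof. □

## 3 Connecting convex functionals and concave distortions

Fix distortions $g_1\le g_2$ with $g_1(1)=g_2(1)=\gamma$. We look for convex continuous $A$ and $B$ on $Y$ with
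$$\rho_{g_1}\le A-B\le\rho_{g_2}.\tag{6}$$
Call $(a,b)\in\mathcal C\times\mathcal C$ *admissible* if $g_1^\circ\le a-b\le g_2^\circ$. Define
$$a_0=b_0=0,\qquad a_{n+1}=\widehat{\,b_n+g_1^\circ\,},\qquad b_{n+1}=\widehat{\,a_n-g_2^\circ\,}.\tag{7}$$

By induction, both sequences are non-decreasing and every admissible pair dominates every $(a_n,b_n)$. Suppose that $\sup_nb_n(1/2)<\infty$. Since $b_n\le2b_n(1/2)$, both sequences are then uniformly bounded. Their limits belong to $\mathcal C$ and satisfy $a\ge b+g_1^\circ$ and $b\ge a-g_2^\circ$. They therefore form the *least admissible pair*.

The key step is that arbitrary convex functionals dominate this iteration.

**Lemma 2** *Let $\varepsilon\ge0$, and let $A$ and $B$ be convex and continuous on $Y$ with $\rho_{g_1}-\varepsilon\le A-B\le\rho_{g_2}+\varepsilon$. For every $n\geq 0$ and every $y\in Y$ with mean $c$,*
$$A^\sharp(y)-B(c)-\gamma c\ \ge\ \rho_{a_n}(y)-(n+1)\varepsilon,\qquad B^\sharp(y)-B(c)\ \ge\ \rho_{b_n}(y)-(n+1)\varepsilon .\tag{8}$$

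**Proof.** Fix $c$, and denote the two left hand sides by $\alpha(y)$ and $\beta(y)$. The functionals $\rho_{g_i}$ are law invariant, so taking suprema over $z\sim y$ in the hypothesis gives
$$\alpha\ge\beta+\rho_{g_1^\circ}-\varepsilon,\qquad \beta\ge\alpha-\rho_{g_2^\circ}-\varepsilon .$$
These inequalities remain valid if $\alpha$ and $\beta$ are infinite. Lemma 1a with the grid $\{0,1\}$ gives $\beta\ge0$ and $\alpha\ge A(c)-B(c)-\gamma c\ge-\varepsilon$. This is the case $n=0$.

Assume (8) for $n$. For every grid $\pi$, Lemma 1a yields
$$\alpha(y)\ge\alpha(y^\pi)\ge\rho_{b_n+g_1^\circ}(y^\pi)-(n+2)\varepsilon .$$
Taking the supremum over $\pi$ and using Lemma 1b, we get $\alpha(y)\ge\rho_{a_{n+1}}(y)-(n+2)\varepsilon$. In the same way,
$$\beta(y)\ge\beta(y^\pi)\ge\rho_{a_n-g_2^\circ}(y^\pi)-(n+2)\varepsilon$$
gives the bound for $\beta$. □

**Theorem 3** *(Least approximation).*

*a) Problem (6) has a solution on $Y$ if and only if there is an admissible pair. If so, let $(a,b)$ be the least one. Then $A^*=\gamma\mathbb E+\rho_a$ and $B^*=\rho_b$ solve (6).*

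*b) Every solution of (6) satisfies*
$$A^\sharp(y)-A(\mathbb E(y))\ge\rho_a(y),\qquad B^\sharp(y)-B(\mathbb E(y))\ge\rho_b(y),\qquad y\in Y,\tag{9}$$
*and $(A^*,B^*)$ gives equality for every $y$. In particular, the least possible oscillation of $B$ on $\mathbb B$ is $\sup b$.*

*c) Let $1\le p<\infty$ and $1/p+1/q=1$. There are convex continuous $A$ and $B$ on $L^p$ satisfying (6) on $L^\infty$ if and only if the least admissible pair exists, is continuous on $[0,1]$, and has $a',b'\in L^q(0,1)$.*

**Proof.** *a)* and *b)* An admissible pair gives a solution, by (3). Conversely, let $(A,B)$ be a solution. Take $\mathbb P(E)=1/2$ and $y=\frac12+\eta(1_E-\frac12)$ with $\eta>0$ small. Continuity of $B$ at the constant $1/2$ makes $B^\sharp(y)$ finite. Since $\rho_{b_n}(y)=\eta\, b_n(1/2)$, Lemma 2 with $\varepsilon=0$ shows that $b_n(1/2)$ is bounded. Thus the least admissible pair exists.

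For constants $c$, (6) gives $A(c)=B(c)+\gamma c$. Hence monotone convergence in (8) proves (9). The equality case is immediate. Finally, (9) at $y=1_E$ gives $osc_{\mathbb B}B\ge b(\mathbb P(E))$ for every event $E$, whereas $0\le\rho_b\le\sup b$ on $\mathbb B$.

*c)* Suppose that $A$ and $B$ are continuous on $L^p$. Then $B$ is bounded on an $L^p$ ball centered at zero. By (9), $\rho_b$ is bounded on the centered elements of $L^\infty$ in that ball. By homogeneity and invariance under constants, $\rho_b(y)\le C\|y\|_p$ for all $y\in L^\infty$.

Testing with $1_E$ and $1_E-1$ gives $b(t)\le C\min\{t,1-t\}^{1/p}$. So $b$ is continuous and, being concave, absolutely continuous. Since $b'$ is non-increasing, the Hardy–Littlewood inequality gives
$$\int_0^1\psi b'\le\rho_b(\psi(U))\le C\|\psi\|_p$$
for every bounded $\psi$, where $U$ is uniform. Therefore $b'\in L^q$. The same argument applies to $a$.

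Conversely, if $a',b'\in L^q$, Hölder's inequality shows that the sublinear functionals $\rho_a$ and $\rho_b$ are Lipschitz for the $L^p$ norm. They therefore extend to $L^p$. □

**Remark 1** Minimality gives $a=\widehat{\,b+g_1^\circ\,}$ and $b=\widehat{\,a-g_2^\circ\,}$. For continuous obstacles, the optimal distortion $\gamma t+a(t)-b(t)$ can thus bend downwards only where it touches $g_1$, and upwards only where it touches $g_2$. It is a string pulled tight between them. The known one-sided envelope theorem is the first step of (7). □

When $g_1=g_2$, the comparison (9) can be strengthened considerably.

**Theorem 4** *(Exact decompositions). Let $g$ be a distortion.*

*a) The following assertions are equivalent.*

1. *$\rho_g$ is DC on $Y$.*
2. *$g$ is continuous on $(0,1)$, and its distributional second derivative there is a Radon measure with $\int_{(0,1)}t(1-t)\,|g''|(dt)<\infty$.*
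3. *There is a finite signed measure $m$ on $[0,1]$ with $\rho_g=g(1)\mathbb E+\int D_u\,m(du)$.*

*b) In that case let $m=m_+-m_-$ be the Jordan decomposition, and put*
$$A^*=g(1)\mathbb E+\int D_u\,m_+(du),\qquad B^*=\int D_u\,m_-(du).$$
*This is the least pair of Theorem 3. The DC decompositions of $\rho_g$ on $L^\infty$ are exactly the pairs $(A^*+M,\ B^*+M)$ with $M$ convex and continuous.*

**Proof.** *a)* By Theorem 3a, assertion 1 means that $g^\circ\in\mathcal C-\mathcal C$. By (5), this means that $g^\circ=\int k(\cdot,u)\,m(du)$ for a finite signed measure $m$, which is unique. This is equivalent to assertion 3, by Fubini's theorem in one direction and by evaluation at indicators in the other. It also implies assertion 2.

Conversely, assume assertion 2 and put $m_0(du)=-u(1-u)g''(du)$ on $(0,1)$. Then $g^\circ-\int k(\cdot,u)\,m_0(du)$ is affine on $(0,1)$. Hence it is a linear combination of $k(\cdot,0)$ and $k(\cdot,1)$.

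*b)* Admissible pairs correspond to pairs of non-negative measures with difference $m$. These dominate $(m_+,m_-)$, which proves the first statement.

Now let $\rho_g=A-B$ be a DC decomposition, and put $M:=A-A^*=B-B^*$. We must show that $M$ is convex. By continuity it is enough to prove that
$$M(y+z)+M(y-z)-2M(y)\ge0\tag{10}$$
for simple $y$ and $z$.

Fix $\eta>0$. Since $m_+$ and $m_-$ are mutually singular, there is a continuous $\chi:[0,1]\to[0,1]$ with
$$\int(1-\chi)\,dm_++\int\chi\,dm_-<\eta .$$
Choose $\delta>0$ so that $\chi$ oscillates by less than $\eta$ on intervals of length $2\delta$. Take a finite partition into cells of probabilities $p_i\le\delta$, on which $y$ and $z$ have constant values $y_i$ and $z_i$. Perturb the $y_i$ slightly so that they are distinct and, for each $s\in\mathbb R$, at most one pair of the numbers $y_i+sz_i$ is tied. Only finitely many hyperplanes have to be avoided.

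Let $s_r$ be the finitely many times at which a tie occurs. The convex function $s\mapsto D_u(y+sz)$ is affine between these times. Denote its slope jump at $s_r$ by $\psi_r(u)\ge0$. If cells $i$ and $j$ cross at $s_r$, and the cells above them have total probability $t$, then (4) gives
$$\psi_r(u)=|z_i-z_j|\,\big(k(t+p_i,u)+k(t+p_j,u)-k(t,u)-k(t+p_i+p_j,u)\big).$$
So $\psi_r$ vanishes outside the interval $I_r=[t,t+p_i+p_j]$, whose length is at most $2\delta$. Comparing the slopes at $\pm\infty$ gives
$$\sum_r\psi_r(u)=D_u(z)+D_u(-z)\le2\,osc(z).$$

The slope jumps of $A^*$ and $B^*$ at $s_r$ are $\alpha_r=\int\psi_r\,dm_+$ and $\beta_r=\int\psi_r\,dm_-$. The function $s\mapsto M(y+sz)$ is convex between the times $s_r$. Since $M=A-A^*=B-B^*$, its slope jump at $s_r$ is at least $-\min\{\alpha_r,\beta_r\}$. For any $u_r\in I_r$,
$$\min\{\alpha_r,\beta_r\}\le(1-\chi(u_r))\alpha_r+\chi(u_r)\beta_r\le\int\psi_r(1-\chi+\eta)\,dm_++\int\psi_r(\chi+\eta)\,dm_- .$$
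Summing over $r$, the left hand side of (10) is at least $-2\,osc(z)\,(1+\|m\|)\,\eta$. Let the perturbation of $y$ tend to zero, and then let $\eta\to0$. □

In particular, a jump of $g$ inside $(0,1)$ rules out every DC decomposition. A continuous spectrum $g'$ does not suffice either, since it may have unbounded variation on a compact subinterval. We now turn to the approximation of VaR.

**Theorem 5** *(Optimality of the CVaR quotient). Let $0<\mu<\mu+h<1$, and let $A$ and $B$ be convex and continuous on $Y$.*

*a) If $F=A-B$ satisfies (2) on $Y$, then for every $y\in Y$*
$$A^\sharp(y)-A(\mathbb E(y))\ge\frac{\mu+h}{h}\big(CVaR_{1-\mu-h}(y)-\mathbb E(y)\big),$$
$$B^\sharp(y)-B(\mathbb E(y))\ge\frac{\mu}{h}\big(CVaR_{1-\mu}(y)-\mathbb E(y)\big).$$
*The two terms of (1) give equality.*

*b) The least oscillation of $B$ on $\mathbb B$ compatible with (2) is $\mu(1-\mu)/h$. If $(1+\kappa)\rho_1-\kappa\rho_2$ satisfies (2), where $\kappa\ge0$ and $\rho_1,\rho_2$ are convex monetary risk measures, then $\kappa\ge\mu/h$.*

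*c) If $B$ is bounded on $\mathbb B$, then $\sup_{\mathbb B}|A-B-VaR_{1-\mu}|\ge1/2$. Thus no such functional approximates VaR uniformly on $\mathbb B$ better than the constant $1/2$.*

**Proof.** *a)* Put $\nu=\mu+h$, $g_1=1_{(\nu,1]}$ and $g_2=1_{(\mu,1]}$. Let $(a,b)$ be any admissible pair. Continuity on $(0,1)$ gives
$$a(\nu)\ge b(\nu)+1-\nu,\qquad b(\mu)\ge a(\mu)+\mu .$$
Write $a(\nu)=\nu(1-\nu)u$ and $b(\mu)=\mu(1-\mu)v$. Concavity gives $a\ge a(\nu)k(\cdot,\nu)$ and $b\ge b(\mu)k(\cdot,\mu)$. Substituting, we obtain
$$\nu u\ge\mu v+1,\qquad(1-\mu)v\ge(1-\nu)u+1 .$$
Multiply these inequalities by $1-\nu$ and $\nu$ respectively, and add. The result is $v\ge1/h$, and then $u\ge1/h$. On the other hand,
$$a=\frac{\nu(1-\nu)}{h}k(\cdot,\nu),\qquad b=\frac{\mu(1-\mu)}{h}k(\cdot,\mu)\tag{11}$$
is admissible, because it corresponds to (1). So it is the least pair, and Theorem 3b applies.

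*b)* The first statement follows from (11). For the second, take $B=\kappa\rho_2$ and $y=1_E$ with $\mathbb P(E)=\mu$. Monotonicity and cash additivity give $B^\sharp(y)-B(\mu)\le\kappa(1-\mu)$. Part a) bounds the same quantity below by $\mu(1-\mu)/h$.

*c)* Let $\varepsilon$ be the supremum, which we may assume finite. Take $g_1=g_2=1_{(\mu,1]}$ in (7). Continuity at $\mu$ gives $a_{n+1}(\mu)\ge b_n(\mu)+1-\mu$, and also $b_{n+1}(\mu)\ge a_n(\mu)+\mu$. Hence $b_{2n}(\mu)\ge n$. Lemma 2 at $y=1_E$, with $\mathbb P(E)=\mu$, yields
$$osc_{\mathbb B}B\ge n-(2n+1)\varepsilon$$
for every $n$. Therefore $\varepsilon\ge1/2$. □

**Remark 2** Theorem 5 concerns decompositions valid on all of $Y$. A particular feasible set may allow a smaller one. For example, VaR is additive on the comonotone reinsurance contracts of Balbás *et al.* (2017).

Nevertheless, order $1/h$ can be necessary on a single line of portfolios. Suppose that $\mu=j/N$ and $h<1/N$. On $N$ equiprobable cells, (2) forces $F=S_{j+1}-S_j$, where $S_j$ is the sum of the $j$ largest values. Let $z$ be the indicator of $j$ cells, and choose $y$ generic as in the proof of Theorem 4. Along $y+sz$, the functions $S_j$ and $S_{j+1}$ have no common break point. So in any DC decomposition on this line, the slope of $B$ increases by at least $S_j(z)+S_j(-z)=N\min\{\mu,1-\mu\}$. □

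Outside the class of distortions an error in value may be unavoidable, and the cost can be larger. Let $\rho$ be a monetary risk measure. For $y\in\mathbb B$, let $\rho_h^-(y)$ and $\rho_h^+(y)$ be the infimum and the supremum of $\rho(z)$ over the $z\in\mathbb B$ with $\mathbb P(z\ne y)\le h$. Define $K(\rho,h,\varepsilon)$ as the infimum of $osc_{\mathbb B}B$ over the convex continuous $A$ and $B$ on $\mathbb B$ with
$$\rho_h^--\varepsilon\le A-B\le\rho_h^++\varepsilon .$$

**Theorem 6** *a) For every monetary risk measure $\rho$ and all $h,\varepsilon>0$,*
$$K(\rho,h,\varepsilon)\le1+\frac1{16h\varepsilon}.$$

*b) For $0<h\le1/5$ and $0<\varepsilon\le1/16$ there is a law invariant monetary risk measure with*
$$K(\rho,h,\varepsilon)\ge\frac1{1280\,h\varepsilon}.$$

**Proof.** *a)* Put $\lambda=1/(4h\varepsilon)$ and
$$F(y)=\inf_{z\in\mathbb B}\big\{\rho(z)+\lambda\,\mathbb E((y-z)^2)\big\},\qquad A(y)=\lambda\,\mathbb E\big((y-\tfrac12)^2\big).$$
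Then $B=A-F$ is a supremum of uniformly Lipschitz affine functionals. Since $\rho(0)\le F\le\rho\le\rho(0)+1$ on $\mathbb B$, we have $F\le\rho_h^+$ and $osc_{\mathbb B}B\le1+\lambda/4$.

Given $y,z\in\mathbb B$, define $\delta\ge0$ by $\mathbb E((y-z)^2)=h\delta^2$. Then $\mathbb P(y-z>\delta)\le h$. Let $z'$ equal $z$ on this event and $y$ elsewhere. Since $z'\le z+\delta$, we get $\rho(z)\ge\rho_h^-(y)-\delta$. Finally, $\lambda h\delta^2-\delta\ge-\varepsilon$, so $F\ge\rho_h^--\varepsilon$.

*b)* Put $N=2\lfloor1/(5h)\rfloor$, $L=2\lfloor1/(16\varepsilon)\rfloor$ and $\delta=1/(2L)$. Then $h<1/(2N)$ and $\delta\ge4\varepsilon$. Fix $N$ equiprobable cells. For $n\in\{-L,\dots,L\}^N$ with $\sum n_i=0$, let $y_n$ equal $\frac12+\delta n_i$ on cell $i$. Call $n$ *even* if all of its entries are even. Define
$$Q_i:=VaR_{1-(i-1/2)/N},\qquad\rho(y):=\min_{n\text{ even}}\ \max_{1\le i\le N}\big(Q_i(y)-Q_i(y_n)\big).$$
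This is a law invariant monetary risk measure.

The numbers $Q_i(y_n)$ are the ordered values of $y_n$, and their sum does not depend on $n$. Hence $\rho(y_n)=0$ if $n$ is even, and $\rho(y_n)\ge\delta$ otherwise. Changing $y_n$ on an event of probability at most $h$ changes no $Q_i$. Therefore any feasible $F=A-B$ satisfies $F(y_n)\le\varepsilon$ if $n$ is even, and $F(y_n)\ge\delta-\varepsilon$ otherwise.

Start from $n=0$. Move the first two entries as $(w,-w)$, where $w$ is a simple random walk stopped at $\pm L$. Then do the same with the next two entries, and so on. The resulting process $y_n$ is a martingale, so no step decreases $B$ in conditional mean.

Each walk has $L^2$ expected steps. Exactly half of its steps start at an odd $w$, and both possible destinations are then even. At such a step, convexity of $A$ shows that $B=A-F$ increases in conditional mean by at least $\delta-2\varepsilon\ge\delta/2$. Consequently
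$$osc_{\mathbb B}B\ \ge\ \frac N2\cdot\frac{L^2}2\cdot\frac\delta2=\frac{NL}{16}\ \ge\ \frac1{1280\,h\varepsilon}.\qquad\square$$

## 4 Optimizing the DC approximations

At a current position $y_0$, the DC algorithm chooses $\zeta\in\partial B(y_0)$ and minimizes the convex majorant
$$y\mapsto A(y)-B(y_0)-\zeta(y-y_0).\tag{12}$$
For a DC distortion risk measure, Theorem 4 settles the choice of decomposition for this step.

**Proposition 7** *Let $\rho_g=A-B$ be a DC decomposition on $L^\infty$. Every majorant (12) of $(A,B)$ lies pointwise above a majorant of $(A^*,B^*)$ at the same $y_0$.*

**Proof.** Write $(A,B)=(A^*+M,B^*+M)$. By the subdifferential sum rule, $\zeta=\zeta^*+\zeta'$ with $\zeta^*\in\partial B^*(y_0)$ and $\zeta'\in\partial M(y_0)$. The two majorants differ by $M(y)-M(y_0)-\zeta'(y-y_0)\ge0$. □

For VaR one may also change the approximating functional itself. We show that this cannot improve the order of the number of iterations.

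Let $A$ and $B$ be convex and continuous on $L^2$. A *market* is a family $y(x)=\xi_0+\sum_{j=1}^dx_j\xi_j$, $x\in\mathbb R^d$, with $\xi_j\in L^2$. We say that $x^+$ is a *DC step* from $x$ if, for some subgradient $v$ of $B(y(\cdot))$ at $x$,
$$A(y(x^+))-\langle v,x^+-x\rangle\le A(y(x)).\tag{13}$$
This covers exact and proximal iterations of the DC algorithm, and inexact iterations that do not increase the majorant. By convexity, every point between $x$ and a DC step is also a DC step.

**Lemma 8** *Suppose that $A$ and $B$ are law invariant, and that $F=A-B$ satisfies (2) on $L^2$. Let $y(x)$ have a continuous distribution, and let $x^+$ be a DC step from $x$. For every $\sigma$-algebra $\mathcal G\supset\sigma(y(x))$,*
$$VaR_{1-\mu-h}\big(\mathbb E(y(x^+)\,|\,\mathcal G)\big)\le VaR_{1-\mu}(y(x)).$$

**Proof.** Write $y=y(x)$, $y^+=y(x^+)$ and $w=\mathbb E(y^+|\mathcal G)$. By the chain rule, $v_j=\mathbb E(\zeta\xi_j)$ for some $\zeta\in\partial B(y)\subset L^2$.

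Law invariance gives $\mathbb E(\zeta z)\le\mathbb E(\zeta y)$ for all $z\sim y$. By the equality case of the Hardy–Littlewood inequality, $\zeta$ and $y$ are comonotone. As $y$ has a continuous distribution, $\zeta$ is a function of $y$. Hence
$$B(w)\ge B(y)+\mathbb E(\zeta(w-y))=B(y)+\langle v,x^+-x\rangle .$$
A law invariant continuous convex functional on an atomless $L^2$ does not increase under conditional expectations (Bellini *et al.*, 2021). So $A(w)\le A(y^+)$. Now (13) gives $F(w)\le F(y)$, and (2) gives the result. □

Call the market *standard Gaussian* if $\xi_0,\dots,\xi_d$ are independent standard normal variables. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and define $z_\mu$ by $\bar\Phi(z_\mu)=\mu$. Then
$$VaR_{1-\mu}(y(x))=z_\mu\,\sigma(x),\qquad\sigma(x)=\sqrt{1+|x|^2}.$$
For $\mu<1/2$ this function is smooth and strictly convex, with its minimum at $x=0$. The minimization problem itself therefore has no spurious local minima. Put
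$$r=\min\Big\{1,\frac1{2\sqrt{2\pi}\,z_\mu}\Big\},\qquad C=\frac{4\sqrt{2\pi}}{\varphi(z_\mu)} .$$

**Theorem 9** *(Iteration bound). Let $0<\mu<1/2$ and $d\ge1$, and let $h>0$ be so small that $2Ch\le\min\{1/2,\ z_{\mu+h}\}$. Let $A$ and $B$ be convex and continuous on $L^2$, with $A-B$ satisfying (2) on $L^2$.*

*a) If $A$ and $B$ are law invariant, then in every standard Gaussian market every DC step from a point with $|x|\le r$ has length at most $Ch$.*

*b) Suppose instead that $\Omega=[0,1]$ with Lebesgue measure, and that $A$ and $B$ are bounded on bounded sets. Then there is a standard Gaussian market in which every DC step from a point with $|x|\le r$ has length at most $2Ch$.*

*c) In either case, at least $r/(8Ch)$ DC steps are needed to go from $|x|=r/2$ to $|x|\le r/4$. For the two terms of (1), each exact iteration multiplies $x/\sigma(x)$ by a factor in $(0,\,1-z_{\mu+h}h]$. Hence the order $1/h$ is attained.*

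**Proof.** *a)* Suppose not. After shortening the step, we may assume that $\Delta=x^+-x$ satisfies $Ch<|\Delta|\le2Ch$. Write $\sigma=\sigma(x)$. Gaussian regression gives $y(x^+)=G+sW$, where $G=\tau\,y(x)/\sigma$, the variable $W$ is standard normal and independent of $y(x)$, and
$$\tau=\sigma+\frac{\langle x,\Delta\rangle}{\sigma}\ge\frac12,\qquad s^2=|\Delta|^2-\frac{\langle x,\Delta\rangle^2}{\sigma^2}\ge\frac{|\Delta|^2}{\sigma^2}.$$
Put $e=s/\sqrt{2\pi}$ and $t=\tau z_{\mu+h}+e$. Notice that $0<e/\tau\le|\Delta|\le z_{\mu+h}$.

Let $\mathcal G$ be generated by $y(x)$ and the event $\{G<t,\ W>0\}$. Then $w=\mathbb E(y(x^+)|\mathcal G)$ equals $G$ on $\{G\ge t\}$. On $\{G<t\}$ it equals $G\pm2e$, according to the sign of $W$. Since $\bar\Phi$ is strictly convex on $[0,\infty)$,
$$\mathbb P(w\ge t)=\tfrac12\bar\Phi(z_{\mu+h}+e/\tau)+\tfrac12\bar\Phi(z_{\mu+h}-e/\tau)>\mu+h .$$
Thus $VaR_{1-\mu-h}(w)\ge t$, and Lemma 8 gives $t\le z_\mu\sigma$. It follows that
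$$\frac{|\Delta|}{\sqrt{2\pi}}\le\sigma e\le(z_\mu-z_{\mu+h})\sigma^2+z_\mu|x|\,|\Delta|\le\frac{2h}{\varphi(z_\mu)}+\frac{|\Delta|}{2\sqrt{2\pi}} .$$
This says that $|\Delta|\le Ch$, a contradiction.

*b)* Let $\Gamma$ be the group of measure preserving automorphisms of $[0,1]$, with the topology of strong convergence of the operators $y\mapsto y\circ T$ on $L^2$. Giordano and Pestov (2002) proved that every continuous action of $\Gamma$ on a non-empty compact Hausdorff space has a fixed point.

Put $A_T(y)=A(y\circ T)$ and $B_T(y)=B(y\circ T)$. These functionals are uniformly bounded and uniformly Lipschitz on each ball. Therefore the pointwise closure of $\{(A_T,B_T);\ T\in\Gamma\}$ is compact and metrizable, and $\Gamma$ acts continuously on it. Take a fixed point
$$(\tilde A,\tilde B)=\lim_n\,(A_{T_n},B_{T_n}).$$
Its components are convex and continuous, and their difference satisfies (2). They are law invariant, because the $\Gamma$-orbit of $y$ is dense in $\{z;\ z\sim y\}$.

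Fix a standard Gaussian market $(\xi_j)$. Suppose that b) fails in every market $(\xi_j\circ T_n)$. Each of them then has a DC step of length exactly $2Ch$ from some $|x_n|\le r$, with a subgradient $v_n$. These data are bounded, and the functions $A_{T_n}(y(\cdot))$ and $B_{T_n}(y(\cdot))$ converge locally uniformly on $\mathbb R^d$. Passing to a subsequence in (13) and in the subgradient inequality, we obtain a DC step of length $2Ch$ for $(\tilde A,\tilde B)$. This contradicts a).

*c)* While fewer than $r/(8Ch)$ steps have been taken, the iterates stay at distance less than $r/4$ from the initial point. This proves the lower bound.

On this market the two terms of (1) are $\varphi(z_{\mu+h})\sigma(x)/h$ and $\varphi(z_\mu)\sigma(x)/h$. The exact iteration is therefore
$$\frac{x^+}{\sigma(x^+)}=\frac{\varphi(z_\mu)}{\varphi(z_{\mu+h})}\cdot\frac{x}{\sigma(x)} .$$
Finally,
$$\varphi(z_{\mu+h})-\varphi(z_\mu)=\int_{z_{\mu+h}}^{z_\mu}u\varphi(u)\,du\ge z_{\mu+h}h,$$
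and $\varphi\le1$. □

## 5 Examples

### 5.1 Robust capital requirements

Cont *et al.* (2010) exhibited a conflict between subadditivity and statistical robustness, and proposed the trimmed average (1) as a robust alternative. Our results give an exact form of this conflict in terms of contamination levels.

Consider a law invariant monetary risk measure
$$\rho=(1+\kappa)\rho_1-\kappa\rho_2,$$
where $\kappa\ge0$ and $\rho_1,\rho_2$ are convex monetary risk measures. Let $\mu,\mu'>0$ with $\mu+\mu'<1$. Suppose that $\rho$ withstands a fraction $\mu$ of arbitrarily large losses and a fraction $\mu'$ of arbitrarily large gains. That is,
$$\sup_{\lambda>0}\rho(\lambda1_E)<\infty\ \text{ if }\mathbb P(E)=\mu,\qquad\inf_{\lambda>0}\rho(-\lambda1_{E'})>-\infty\ \text{ if }\mathbb P(E')=\mu' .$$
Then
$$\kappa\ \ge\ \frac{\mu}{1-\mu-\mu'},\tag{14}$$
and $R_{\mu,1-\mu-\mu'}$ attains this bound.

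To prove (14), put $h=1-\mu-\mu'$. Every bounded $y$ satisfies
$$VaR_{1-\mu-h}(y)-\lambda1_{E'}\le y\le VaR_{1-\mu}(y)+\lambda1_E$$
for some $\lambda>0$ and some events $E$ and $E'$ with probabilities $\mu$ and $\mu'$. Hence $\rho$ satisfies (2) up to an additive constant $\varepsilon$. Lemma 2, applied to $B=\kappa\rho_2$ and $y=\lambda1_E$, gives
$$\kappa\lambda(1-\mu)\ge\lambda\, b_n(\mu)-(n+1)\varepsilon .$$
Divide by $\lambda$, let $\lambda\to\infty$, and then let $n\to\infty$. By (11), $b_n(\mu)\to\mu(1-\mu)/h$, which proves (14).

### 5.2 Investment with probability weighting

Consider the weighting function of Tversky and Kahneman (1992),
$$g(t)=\frac{t^\theta}{\big(t^\theta+(1-t)^\theta\big)^{1/\theta}},\qquad0<\theta<1 .$$
It is smooth on $(0,1)$. Its second derivative is asymptotic to $-\theta(1-\theta)t^{\theta-2}$ at $0$, and to $(1-\theta)(1-t)^{\theta-2}$ at $1$. So $\rho_g$ is DC on $L^\infty$, by Theorem 4.

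The derivatives of the least pair are unbounded only through $a'(t)\sim\theta t^{\theta-1}$ at $0$ and $b'(t)\sim-(1-t)^{\theta-1}$ at $1$. By Theorem 3c, $\rho_g$ has a DC extension to $L^p$, $1\le p<\infty$, exactly when $p>1/\theta$. In particular, for the estimates $\theta=0.61$ and $\theta=0.69$, the $L^2$ investment problem of Balbás *et al.* (2017) with objective $\rho_g$ is an exact DC program. No limit is needed.

A smooth utility transformation cannot repair a distortion that fails the test of Theorem 4. Suppose that $y\mapsto\rho_g(u(y))$ is DC near a constant $c$, where $u$ is differentiable at $c$ and $u'(c)>0$. Its directional derivative at $c$ is $u'(c)\rho_g$. The directional derivatives of continuous convex functionals are continuous and sublinear, so $\rho_g$ must be DC.

## 6 Conclusion

On an atomless space, DC approximation between distortion risk measures is governed by a double obstacle problem in one variable. Its least solution decides whether a decomposition exists, in which $L^p$ spaces it is continuous, and how large its components must be. In the exact case, every other decomposition arises by adding one convex functional to both components.

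For VaR, the least solution is the CVaR difference quotient. Its coefficient $\mu/h$ cannot be reduced, and no DC scheme with bounded components converges uniformly on the losses with values in $[0,1]$. In the Gaussian setting of Theorem 9, the order $1/h$ also governs the number of iterations of the DC algorithm.

These results do not give a global algorithm for VaR minimization. The iteration bound does not cover decompositions tailored to a known market, or steps beyond the sublevel set of the convex majorant, such as the line searches of Thormann *et al.* (2024). Under the assumptions of Theorem 9, a DC method with a better dependence on $h$ must use one of these two possibilities.
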